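# Invertibility in Error-in-Variables System Identification with Non-Gaussian Process Noise: Near-Optimal Rates and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrumental variable method learns a linear system from noisy states with error $\tilde O(\phi^{-1}\sqrt{n/T})$, where $\phi$ bounds the singular values of the dynamics from below. We study when the factor $1/\phi$ can be removed. Our systems are stable, have Gaussian observation noise of unknown covariance, and may have weak or no inputs. The process noise is a well-conditioned mixture of i.i.d. sources with a known sub-Gaussian, non-Gaussian law, whose first nonzero cumulant beyond the variance has order $k$. An exhaustive search attains error $\tilde O(\sqrt{n/T})$ from $\tilde O(n)$ samples, even for singular dynamics. A polynomial-time estimator does so from $\tilde O(n^{k/2})$ samples. Below that sample size, up to logarithmic factors, every estimator that is a polynomial of polylogarithmic degree has worst-case root-mean-square error at least $\min\{1,\phi^{-1}\sqrt{n/T}\}$.

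## I. Introduction

Linear models in control and neuroscience are usually fitted to noisy measurements. If an $n$-dimensional state is recorded exactly for $T$ steps, least squares learns the dynamics at rate $\tilde O(\sqrt{n/T})$ [2]. If only noisy outputs are recorded, Ho–Kalman methods apply, with weaker guarantees [3]. Between these cases lies the error-in-variables model [4]
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \hat x_t=x_t+\eta_t. \tag{1}$$

Zhang, Zhang, Liu and Li [1] recover the noiseless rate for (1) in two ways. Bias compensation needs an estimate of the covariance of $\eta_t$. The instrumental variable (IV) estimator needs no such estimate, but it needs $\sigma_n(A)\ge\phi>0$ and loses a factor $1/\phi$. They note that their analysis extends to autonomous systems and sub-Gaussian noise, and they ask whether every choice of instruments requires invertibility.

In fixed dimension, non-Gaussianity is a classical remedy for measurement error [5], [6]. In this paper, we quantify that remedy in high dimension. We take $\eta_t$ Gaussian and $w_t=Hs_t$, where $H$ is unknown and well conditioned, and the coordinates of $s_t$ are i.i.d., sub-Gaussian and not Gaussian. Let $k\ge3$ be the order of their first nonzero cumulant beyond the variance. Skewed sources have $k=3$, and uniform or $\pm1$ sources have $k=4$.

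Over stable systems with $\sigma_n(A)\ge\phi$, including those with weak or no inputs, we prove the following worst-case errors. Rates and thresholds omit logarithmic factors.

| | $n\ll T\ll n^{k/2}$ | $T\gg n^{k/2}$ |
|---|---|---|
| All estimators, upper and lower bound | $\sqrt{n/T}$ | $\sqrt{n/T}$ |
| Polynomial time, upper bound | $\min\{1,\phi^{-1}\sqrt{n/T}\}$ | $\sqrt{n/T}$ |
| Polylogarithmic degree, lower bound | $\min\{1,\phi^{-1}\sqrt{n/T}\}$ | $\sqrt{n/T}$ |

Invertibility is thus statistically unnecessary. Yet low-degree estimators cannot improve the dependence on $\phi$ in [1] until $T$ reaches $n^{k/2}$, where a polynomial-time estimator removes it entirely. With $\pm1$ sources and singular dynamics, about $n$ samples determine $A$, while low-degree estimators need about $n^2$. The lower bound is an unconditional theorem about polynomials, a standard model of efficient estimation [7]. For general polynomial-time algorithms it is evidence only.

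The closest computational results concern independent samples. Auddy and Yuan [8] find a gap between $n$ and $n^2$ for the columns of the mixing matrix in independent component analysis. The threshold $n^{k/2}$ also arises for one hidden non-Gaussian direction [9]. Hardness of recovering $H$ does not imply hardness of recovering $A$, since without observation noise least squares learns $A$ and never finds $H$. These problems also have no counterpart of $\phi$. Recent work treats cumulant tensor estimation [10], cumulant Yule–Walker equations under bandability [11], and a similar noise model with exactly observed states [12].

*Notations.* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_{L_q}=(\mathbb E\|X\|^q)^{1/q}$. Transposes do not conjugate, and $M^{\circ j}$ is an entrywise power. Constants $c,C>0$ depend only on $\mu,\psi,\rho$, defined below. The symbol $\ell$ denotes a factor $C\log^C(T/\delta)$, where $\delta\in(0,1/3)$. These quantities may change between occurrences, and in a hypothesis $\ell$ is taken large enough.

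If $F$ has columns $f_i$, then $F^{[j]}$ has columns $f_i^{\otimes j}$. It is a column submatrix of $F^{\otimes j}$, so
$$\|F^{[j]}\|\le\|F\|^j,\qquad \sigma_{\min}(F^{[j]})\ge\sigma_{\min}(F)^j, \tag{2}$$
where the second inequality is for $F$ of full column rank.

## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

In (1), let $x_0=0$, $u_t\sim\mathcal N(0,I_m)$, $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ and $w_t=Hs_t$, with $H\in\mathbb R^{n\times n}$ and $s_t\sim\mu^{\otimes n}$. All these variables are independent. The law $\mu$ is centered, has unit variance, and is sub-Gaussian but not Gaussian. Its cumulants are $\kappa_j$, and
$$k=\min\{j\ge3:\kappa_j\ne0\}.$$
This order is finite but can be arbitrarily large. The Gauss–Hermite quadrature law on $j\ge2$ points has $k=2j$.

The system $\mathcal M=(A,B,H,\Sigma_\eta)$ is unknown. We estimate $A$ in operator norm from $\{u_t\}_{t<T}$ and $\{\hat x_t\}_{t\le T}$. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in these data, with arbitrary coefficients.

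### B. Necessary Assumptions

Fix $\psi\ge3$ and $\rho\in[1/2,1)$. Estimators may depend on $\mu,\psi,\rho$.

**Assumption 1.** $\|A^t\|\le\psi\rho^t$ for all $t\ge0$.

**Assumption 2.** $\|B\|$, $\|H\|$, $\|H^{-1}\|$ and $\|\Sigma_\eta\|$ are at most $\psi$.

The process noise excites every direction, so we do not assume controllability. For $\phi\in[0,1/8]$, let $\mathcal C(\phi)$ be the set of systems satisfying both assumptions and $\sigma_n(A)\ge\phi$. The class $\mathcal C(0)$ allows singular dynamics.

### C. The Lagged-State IV Estimator

Let $\Gamma_t=\operatorname{Cov}(x_t)$. The estimator of [1] rests on the identities
$$\mathbb E\,\hat x_t\hat x_{t-1}^\top=A\Gamma_{t-1},\qquad \mathbb E\,\hat x_{t+1}\hat x_{t-1}^\top=A^2\Gamma_{t-1}.$$
Inverting the first matrix costs $1/\phi$. The guarantee in [1] starts at $T\gtrsim n(m+n)^2/\phi^2$. We need a version with a shorter burn-in, together with the usual statistical floor.

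**Proposition 1.** Let $\phi\in[0,1/8]$.

(a) Suppose $\phi>0$, $\mathcal M\in\mathcal C(\phi)$ and $T\ge\ell n/\phi^2$. A subsampled lagged-state IV estimator satisfies $\|\hat A-A\|\le\ell\phi^{-1}\sqrt{n/T}$ with probability at least $1-\delta$.

(b) For $n\ge C$, every estimator satisfies $\sup_{\mathcal C(\phi)}\mathbb E\|\hat A-A\|^2\ge c\min\{1,n/T\}$.

Both parts use standard arguments and are proved in Appendix III. The rest of the paper concerns the gap between them.

## III. The Low-Degree Lower Bound

### A. The Hard Systems and Their Design Rationale

We first build two-dimensional systems whose dynamics differ but whose observed covariances nearly agree. Fix $0\le\beta\le\phi\le1/8$. For $\lambda\in[1/8,3/8]$, take input matrix $\beta I_2$ and
$$A_\lambda=\begin{bmatrix}0&\phi\\ \lambda&0\end{bmatrix},\qquad \Gamma_\lambda=\begin{bmatrix}\frac1{4\lambda}&0\\0&1\end{bmatrix},\qquad \Sigma_\lambda=3I-\Gamma_\lambda,$$
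$$H_\lambda=(\Gamma_\lambda-A_\lambda\Gamma_\lambda A_\lambda^\top-\beta^2I)^{1/2}=\operatorname{diag}\Big(\tfrac1{4\lambda}-\phi^2-\beta^2,\ 1-\tfrac\lambda4-\beta^2\Big)^{1/2}.$$
Then $\|A_\lambda\|\le3/8$, $\sigma_2(A_\lambda)=\phi$, $\frac12I\preceq H_\lambda^2\preceq2I$ and $I\preceq\Sigma_\lambda\preceq3I$. The stationary state covariance is $\Gamma_\lambda$, and
$$\Gamma_\lambda+\Sigma_\lambda=3I,\qquad A_\lambda\Gamma_\lambda=\begin{bmatrix}0&\phi\\ \frac14&0\end{bmatrix},\qquad A_\lambda^2=\lambda\phi I. \tag{3}$$
In stationarity, the observed covariances at lags zero and one therefore do not depend on $\lambda$. Every longer lag carries a factor $\phi$.

Higher cumulants still reveal $\lambda$, so we hide them with a rotation. Let $d=2\lfloor n/4\rfloor$, fix signs $\chi\in\{\pm1\}^d$ that sum to zero, and let $\varepsilon\in(0,1/2]$. Run $d$ independent systems as above, with $\lambda_a=(1+\varepsilon\chi_a)/4$.

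Draw a Haar orthogonal matrix $O=[o_1,\dots,o_d]$. Apply it to the $d$ first coordinates, and to the $d$ second coordinates, of the states, inputs and observations. The result is a system satisfying Assumptions 1 and 2, with $B=\beta I$ and
$$A=\begin{bmatrix}0&\phi I_d\\ \frac14(I_d+\varepsilon X)&0\end{bmatrix},\qquad X=\sum_{a=1}^d\chi_ao_ao_a^\top. \tag{4}$$
The remaining $n-2d\le3$ coordinates are independent scalar systems with parameters $(1/4,\beta,1,1)$.

### B. Theoretical Guarantee for the Hard Systems

**Theorem 1.** There is $c>0$, depending only on $\mu$, with the following property. Let $0\le\beta\le\phi\le1/8$, $D\ge1$, and
$$1\le T\le c\,(n/D^{16})^{k/2}. \tag{5}$$
There is a distribution over systems in $\mathcal C(\phi)$, all with $B=\beta I_n$ and $\sigma_n(A)=\phi$, under which every degree-$D$ estimator satisfies
$$\big(\mathbb E\|\hat A-A\|^2\big)^{1/2}\ \ge\ c\min\Big\{1,\ \frac1{D^8\phi}\sqrt{\frac nT}\Big\}.$$
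For $\phi=0$, the minimum is $1$.

For polylogarithmic $D$, this matches Proposition 1(a), or the zero estimator, up to logarithmic factors. If $\phi=0$ and $T\le n^{k/2-\gamma}$ for a fixed $\gamma>0$, the error stays constant up to degree $cn^{\gamma/(8k)}$.

**Remark 1.** Taking $\beta=0$ covers autonomous systems. Taking $\beta=\phi>0$ gives systems that are stable, controllable and invertible, as in [1]. The inputs must be weak for the bound to hold. Indeed, $(\hat x_{t-1},u_{t-1})$ is a valid instrument whose covariance with $\hat x_t$ is $[A\Gamma_{t-1},\,B]$.

### C. Proofs for Theorem 1

We reduce estimation to the coefficients of a power series (*Step 1*) and bound the cumulants of one small system (*Step 2*). We then average over the rotation (*Step 3*) and sum the series (*Step 4*). Conditioning on the data of the extra scalar systems preserves the degree, so we ignore them.

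*Step 1: Reduction to a power series.* Let $Z_a\in\mathbb R^{4T+2}$ collect the inputs and observations of the $a$th system. The data are $Y=\sum_ao_aZ_a^\top$. We use the following form of the bound of Schramm and Wein [7].

**Lemma 1.** Suppose $Y=Y'+\frac12Y''$, where $Y''$ is standard Gaussian and independent of $(X,Y')$, and all moments are finite. Write, as a formal series,
$$\Phi(\Xi)=\frac{\mathbb E\,Xe^{\langle\Xi,Y\rangle}}{\mathbb E\,e^{\langle\Xi,Y\rangle}}=\sum_{J\ge0}\langle\mathcal T_J,\Xi^{\otimes J}\rangle,$$
where $\mathcal T_J$ also carries the two indices of $X$. Every matrix-valued polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\|f(Y)-X\|_F^2\ge\mathbb E\|X\|_F^2-\sum_{J=0}^D4^JJ!\,\|\mathcal T_J\|_F^2.$$

The Gaussian part of $Z_a$ has the form $(u,Pu+\eta)$, with $\|P\|\le\beta/(1-3/8)\le1$ and $\operatorname{Cov}(\eta)\succeq I$. Its covariance is therefore at least $I/4$. A standard Gaussian matrix multiplied by $O$ remains standard Gaussian and independent of $O$. Hence Lemma 1 applies.

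*Step 2: Cumulants of one system.* Let $K_j^\pm$ be the $j$th cumulant tensor of $Z_a$ when $\chi_a=\pm1$. Write $K_2^\pm=\bar K\pm\Delta$. The covariances that can depend on $\lambda$ are
$$\mathbb E\,\hat x_t\hat x_s^\top=A_\lambda^{t-s}\Gamma_\lambda+\mathbf 1_{t=s}\Sigma_\lambda-A_\lambda^t\Gamma_\lambda(A_\lambda^s)^\top\quad(t\ge s),$$
$$\mathbb E\,\hat x_tu_s^\top=\beta A_\lambda^{t-s-1}\quad(t>s).$$
We have $\|\partial_\lambda A_\lambda^j\|\le j(3/8)^{j-1}$. By (3) and $\beta\le\phi$, each such block changes by at most $C\varepsilon(\phi2^{-(t-s)}+2^{-t-s})$ between the two values of $\lambda$. Summing squares gives
$$\|\Delta\|_F\le C\varepsilon(\phi\sqrt T+1). \tag{6}$$

Let $F$ be the linear map from the $2T$ sources of this system to $Z_a$, so that $\|F\|\le3$. For $j\ge3$ we have $K_j^\pm=\kappa_jF^{[j]}\mathbf 1$. The cumulant generating function of $\mu$ is analytic near zero, so $|\kappa_j|\le C^jj!$. By (2),
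$$K_j^\pm=0\quad(3\le j<k),\qquad \|K_j^\pm\|_F\le j!\,C^j\sqrt T\quad(j\ge k). \tag{7}$$

Set $\tau_2^\pm=\pm\Delta/2$ and $\tau_j^\pm=K_j^\pm/j!$ for $j\ge3$. Let $\theta=\theta_0/D^4$, where $\theta_0$ is a small absolute constant fixed in Step 4. Choose
$$\varepsilon=c'\min\{1,\ D^{-8}\phi^{-1}\sqrt{n/T}\}.$$
We claim that, for sufficiently small $c$ and $c'$,
$$\|\tau_j^\pm\|_F\le(\theta d^{1/4})^j\qquad\text{for all }j\ge2. \tag{8}$$
Condition (5) gives $n\ge c^{-2/k}D^{16}$, and hence $d\ge n/4$ and $D+2\le d/2$. It also gives $\theta d^{1/4}\ge CT^{1/(2k)}$, so (7) implies (8) for $j\ge3$. For $j=2$, the right side of (6) is at most $2Cc'\sqrt n/D^8\le\theta^2\sqrt d$.

*Step 3: Averaging over the rotation.* For $v\in[-1,1]^d$, define $S_j(v)=\sum_av_ao_a^{\otimes j}$. Thus $X=S_2(\chi)$. Let $\mathbf 1_\pm$ be the indicator vector of $\{a:\chi_a=\pm1\}$. Since the $Z_a$ are independent and $\sum_ao_ao_a^\top=I$,
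$$\log\mathbb E[e^{\langle\Xi,Y\rangle}\mid O]=\tfrac12\operatorname{tr}(\Xi\bar K\Xi^\top)+\Psi,\qquad \Psi=\sum_{j\ge2}\sum_\pm\langle S_j(\mathbf 1_\pm)\otimes\tau_j^\pm,\Xi^{\otimes j}\rangle.$$
The trace does not depend on $O$, so it cancels from $\Phi$. Therefore
$$\Phi=\frac{\mathbb E\,Xe^\Psi}{\mathbb E\,e^\Psi}=\sum_{r\ge0}\frac1{r!}\operatorname{cum}(X,\underbrace{\Psi,\dots,\Psi}_r), \tag{9}$$
where the joint cumulants are taken over $O$. The next lemma controls them, with explicit dependence on the order.

**Lemma 2.** Let $j_1,\dots,j_r\ge1$ have sum $J\le d/2$, and let $v^1,\dots,v^r\in[-1,1]^d$. Then
$$\big\|\operatorname{cum}\big(S_{j_1}(v^1),\dots,S_{j_r}(v^r)\big)\big\|_F\le d\,\big(2J^3/d^{1/4}\big)^J.$$

*Step 4: Error lower bound.* We have $\mathcal T_0=\mathbb EX=0$ and $\mathcal T_1=0$. For $2\le J\le D$, expand (9) by multilinearity. There are at most $2^{J-1}$ compositions of $J$. One with $r$ parts has $2^r$ sign choices and weight $1/r!$, and $2^r/r!\le2$. Applying (8), and Lemma 2 at order $J+2$, gives
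$$\|\mathcal T_J\|_F\le2^J(\theta d^{1/4})^J\,d\,\Big(\frac{2(J+2)^3}{d^{1/4}}\Big)^{J+2}\le\sqrt d\,(C_0\theta J^3)^J$$
for an absolute constant $C_0$. Hence, for small enough $\theta_0$,
$$\sum_{J\le D}4^JJ!\,\|\mathcal T_J\|_F^2\le d\sum_{J\ge2}(4C_0^2\theta_0^2)^J\le d/4.$$
Let $\hat A_{21}$ be the lower left block of $\hat A$, and apply Lemma 1 to $f=(4\hat A_{21}-I)/\varepsilon$. Since $\|X\|_F^2=d$, equation (4) gives
$$\mathbb E\|\hat A-A\|^2\ge\frac{\varepsilon^2}{16d}\,\mathbb E\|f-X\|_F^2\ge\frac{3\varepsilon^2}{64}.\qquad\blacksquare$$

## IV. The Cumulant IV Estimators

### A. The Estimators and Their Design Rationale

Cut the trajectory into blocks of length $L=\lceil C\log(T/\delta)\rceil\ge3$, and keep the *windows* $(\hat x_{iL-2},\hat x_{iL-1},\hat x_{iL})$. Following Good [13], add disjoint groups of $k$ consecutive windows with weights $\omega,\dots,\omega^k$, where $\omega=e^{2\pi\mathrm i/k}$. Each group yields a vector $y=(y_-,y_0,y_+)\in\mathbb C^{3n}$.

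The weights cancel the moments of order below $k$. They turn the $k$th moment into a cumulant, which ignores Gaussian noise. As in Geary's method [5], homogeneous polynomials of degree $k-1$ in $(y_-,y_0)$ then become valid instruments. They involve the current observation, so their strength need not vanish with $\sigma_n(A)$.

Split the vectors $y$ into six consecutive batches of size $N=\lfloor T/(6kL)\rfloor$. Let $\hat{\mathbb E}$ denote the real part of a batch average. For an instrument $\iota\in\mathbb C^n$, define
$$\mathrm{IV}(\iota)=\hat{\mathbb E}[y_+\iota^\top]\,\hat{\mathbb E}[y_0\iota^\top]^{-1},$$
with value zero if the inverse does not exist. For $\iota\in\mathbb C^a$, the split-sample estimator $\mathrm{SS}(\iota)$ computes $W=\hat{\mathbb E}[y_0\iota^\top]$ on one batch and returns $\mathrm{IV}(W\iota)$ on the next, in the spirit of [14].

Using all monomials gives strong instruments, but too many of them. Both estimators below first learn a smaller set. Throughout, $\alpha$ is a sufficiently small constant and $\kappa=k\kappa_k$.

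**The spectral estimator.** Write $k=2p+\nu$ with $\nu\in\{1,2\}$.

1. On batches 1 and 2, compute $A'=\mathrm{SS}((y_-,y_0)^{\otimes(k-1)})$. On later batches, put $r=y_0-A'y_-$.
2. With $s$ ranging over batch 3 and $t$ over batch 4, form
$$\hat S=\operatorname{Re}\frac1{N^2}\sum_{s,t}(r_s^\top r_t)^\nu\,(r_s^{\otimes p}\otimes r_t^{\otimes p})(r_s^{\otimes p}\otimes r_t^{\otimes p})^\top.$$
Let $V$ contain its top $\min\{\lceil n/\alpha^2\rceil,n^{2p}\}$ left singular vectors.
3. On batches 5 and 6, return $\hat A_{\rm sp}=\mathrm{SS}(r^{\otimes(\nu-1)}\otimes V^\top r^{\otimes2p})$.

The matrix $\hat S$ adapts a contraction used for tensor PCA [15].

**The search estimator.** Here we replace $k$, throughout the construction, by an even order at least four with a nonzero cumulant. Such an order exists. Otherwise the difference of two independent draws from $\mu$ would be Gaussian, and so would $\mu$, by Cramér's theorem. Define
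$$G=[H,AH,\dots,A^{L-2}H],\qquad G_-=[0,H,AH,\dots,A^{L-3}H].$$
Let $\mathcal K(A,H)=\sum_ff^{\otimes k}$, summed over the columns of $\left[\begin{smallmatrix}G_-\\G\end{smallmatrix}\right]$.

1. For each $k$-tuple from a $\frac1{2k}$-net of the unit sphere of $\mathbb R^{2n}$, estimate $\mathcal K[v_1,\dots,v_k]$. Use a median of means of $\kappa^{-1}\operatorname{Re}\prod_jv_j^\top(y_-,y_0)$ on batch 1.
2. Fix a countable dense list of the pairs allowed by Assumptions 1 and 2. Take the first $(A',H')$ whose tensor matches all estimates within $2\alpha$. If none does, take the first pair.
3. On batch 2, return $\hat A_{\rm se}=\mathrm{IV}\big((H'^{-1}(y_0-A'y_-))^{\circ(k-1)}\big)$.

Fitting a tensor to robust directional estimates follows [8], [10]. We do not need the fit to give an accurate $A'$. We show that it supplies $n$ strong instruments.

### B. Theoretical Guarantee

**Theorem 2.** Let $\mathcal M$ satisfy Assumptions 1 and 2, with $A$ possibly singular. Each of the following holds with probability at least $1-\delta$.

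(a) If $T\ge\ell n^{k/2}$, then $\|\hat A_{\rm sp}-A\|\le\ell\sqrt{n/T}$.

(b) If $T\ge\ell n$, then $\|\hat A_{\rm se}-A\|\le\ell\sqrt{n/T}$.

For fixed $\mu$, the spectral estimator runs in time polynomial in $n$ and $T$. Its sample requirement meets the threshold (5) up to logarithmic factors when $D$ is polylogarithmic. The proof is in Appendix II.

**Remark 2.** Our upper bounds also hold in root mean square, the loss in Theorem 1. It suffices to take $\delta=1/(4T)$ and replace any estimate of norm above $2\psi$ by zero.

## V. Conclusion

We studied stable systems with well-conditioned non-Gaussian process noise and unknown Gaussian observation noise. Their minimax error is $\sqrt{n/T}$ up to logarithmic factors, with no invertibility assumption. Low-degree estimators nevertheless pay the factor $1/\phi$ in the worst case until about $n^{k/2}$ samples, after which a polynomial-time estimator avoids it. We have not optimized the powers of $D$ or of the logarithms. Extending Theorem 1 to all polynomial-time algorithms, under a standard hardness assumption, remains open.

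## Appendix I. Proofs for Section III

*Proof of Lemma 1.* Fix one entry $x$ of $X$ and the corresponding entries of $f$ and $\Phi$. Write $\Phi=\sum_\gamma\Phi_\gamma\Xi^\gamma$, with $\gamma$ a multi-index. The identity
$$\mathbb E\,xf(Y)=\sum_\gamma\Phi_\gamma\,\mathbb E\,\partial^\gamma f(Y)$$
holds for the formal series $f(y)=e^{\langle\Xi,y\rangle}$. Comparing coefficients proves it for every polynomial.

Hermite expansion conditional on $Y'$, followed by Jensen's inequality, gives
$$\mathbb Ef(Y)^2\ge\sum_\gamma\frac{(\mathbb E\,\partial^\gamma f(Y))^2}{4^{|\gamma|}\gamma!}.$$
By Cauchy–Schwarz, $(\mathbb E\,xf)^2\le Q\,\mathbb Ef^2$, where $Q=\sum_{|\gamma|\le D}4^{|\gamma|}\gamma!\,\Phi_\gamma^2$. Thus $\mathbb E(f-x)^2\ge\mathbb Ex^2-Q$.

For $|\gamma|=J$, the coefficient $\Phi_\gamma$ is a sum of $J!/\gamma!$ entries of $\mathcal T_J$. So $\gamma!\,\Phi_\gamma^2$ is at most $J!$ times the sum of their squares. Summing over $\gamma$ and over the entries of $X$ proves the lemma. ∎

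*Proof of Lemma 2.* At fixed order, such cumulants can be computed by Weingarten calculus [17]. To track the order, we use a Schwinger–Dyson identity of the kind in [16].

*Step 1: Scalar cumulants.* Put $g_{ia}=\sqrt d\,O_{ia}$. A *power sum of degree $j$* is an expression $P=\sum_av_ag_{i_1a}\cdots g_{i_ja}$, with $|v_a|\le1$ and arbitrary row indices. Let $\mathfrak c_J$ be the supremum of $|\operatorname{cum}(P_1,\dots,P_r)|/d$ over power sums of positive degrees totaling $J$.

This supremum is finite. It vanishes for odd $J$, by the symmetry $O\mapsto-O$. Also $\mathfrak c_2\le1$, since the $g_{ia}$ are uncorrelated with unit variance.

*Step 2: Integration by parts.* The operator $\mathcal D_{ab}=\sum_j(g_{ja}\partial_{jb}-g_{jb}\partial_{ja})$ generates rotations of columns $a$ and $b$. Hence $\mathbb E\,\mathcal D_{ab}(g_{ib}f)=0$ for smooth $f$. Summing over $b$ and using $\sum_bg_{ib}g_{jb}=d\,\mathbf 1_{i=j}$ gives
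$$(d-1)\,\mathbb E\,g_{ia}f=d\,\mathbb E\,\partial_{ia}f-\sum_{j,b}\mathbb E\,g_{ja}g_{ib}\,\partial_{jb}f. \tag{10}$$

Let $P_1,\dots,P_r$ have degrees $j_1,\dots,j_r$, with even total $J\ge4$. Write $P_1=\sum_av_ag_{ia}q_a$, where $q_a$ is the product of the other factors. Apply (10) to $f=q_a\exp(\sum_{l\ge2}\theta_lP_l)$, multiply by $v_a$, and sum over $a$. With $\mathbb E_\theta$ the normalized expectation under this exponential tilt, we obtain
$$(d-1)\mathbb E_\theta P_1=d\sum\mathbb E_\theta P_1^-+d\sum_{l\ge2}\theta_l\sum\mathbb E_\theta P_{1l}-(j_1-1)\mathbb E_\theta P_1-\sum_{l\ge2}\theta_l\sum\mathbb E_\theta[P_1'P_l']. \tag{11}$$
The unlabeled sums are as follows.

- There are at most $j_1-1$ power sums $P_1^-$, of degree $j_1-2$. Each deletes from $P_1$ two factors with row index $i$.
- There are at most $j_l$ power sums $P_{1l}$, of degree $j_1+j_l-2$. They are the terms of $\sum_av_aq_a\,\partial_{ia}P_l$.
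- There are $j_l$ pairs $(P_1',P_l')$. Each exchanges the index $i$ of $P_1$ with one row index of $P_l$, and preserves both degrees.

*Step 3: A recursion.* In (11), write
$$\mathbb E_\theta[P_1'P_l']=\operatorname{Cov}_\theta(P_1',P_l')+\mathbb E_\theta P_1'\;\mathbb E_\theta P_l'.$$
Differentiate once in each of $\theta_2,\dots,\theta_r$ at zero. The left side becomes $(d-1)\operatorname{cum}(P_1,\dots,P_r)$.

The first two terms on the right give $d$ times at most $J-1$ cumulants of total degree $J-2$. Any of these with a constant argument vanishes, since $J>2$. The third term and the covariances give $J-1$ cumulants of total degree $J$.

Each of the at most $J-1$ products gives a sum over ways to divide the other power sums between its two factors. At most $\binom Ji$ divisions give the first factor total degree $i$. Taking suprema,
$$(d-J)\,\mathfrak c_J\le d(J-1)\Big[\mathfrak c_{J-2}+\sum_{i=1}^{J-1}\binom Ji\mathfrak c_i\mathfrak c_{J-i}\Big].$$
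For even $J\le d/2$, induction yields $\mathfrak c_J\le J!\,(2J^2)^{J/2-1}$. Indeed, the bracket has at most $J/2$ nonzero terms, each at most $J!\,(2J^2)^{J/2-2}$, and $d(J-1)/(d-J)\le2J$.

*Step 4: Back to tensors.* The cumulant tensor in the lemma is orthogonally invariant, and it vanishes for odd $J$. For even $J$, Weyl's first fundamental theorem writes it as $\sum_\pi\gamma_\pi\delta_\pi$. Here $\pi$ ranges over pairings of the $J$ positions, and $\delta_\pi$ is the indicator that paired indices agree.

Assigning distinct indices to the pairs of $\pi$ isolates $\gamma_\pi$. Hence $|\gamma_\pi|\le d^{1-J/2}\mathfrak c_J$. There are at most $J^{J/2}$ pairings, and $\|\delta_\pi\|_F=d^{J/4}$. The Frobenius norm is therefore at most $d^{1-J/4}J^{J/2}\mathfrak c_J\le d^{1-J/4}(2J^3)^J$. ∎

## Appendix II. Proof of Theorem 2

We pass to independent windows (*Step 1*) and state the tools (*Step 2*). We then analyze the spectral estimator (*Steps 3–5*) and the search estimator (*Step 6*). Constants multiplying powers of $\alpha$ do not depend on $\alpha$, and $O(\cdot)$ for matrices refers to the operator norm. The hypotheses give $N\ge\ell n^{k/2}$ in part (a) and $N\ge\ell n$ in part (b).

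*Step 1: Independent windows.* Define *ideal* windows by restarting the state at zero at the start of each block, keeping the same noises and inputs. They are i.i.d., and those in a batch are independent of the actual data in earlier batches.

Since $n\le T$, Markov's inequality bounds all states and observations by $CT/\sqrt\delta$ with probability at least $1-\delta/2$. On this event, actual and ideal windows differ by at most $C\rho^LT/\sqrt\delta$.

Every quantity we average is a polynomial of degree at most $2k$ in one or two vectors $y$. Its coefficients have norm at most $T^C$ whenever the earlier steps have succeeded. For a large enough constant in $L$, the replacement therefore changes each average, and each median of means, by at most $1/T$. All bounds below absorb this error.

We thus analyze each stage with ideal windows, conditional on earlier stages. We use fewer than 50 further events, each with failure probability at most $\delta/100$.

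An ideal $y$ equals $\mathcal L\sigma$, where $\mathcal L$ is real and $\|\mathcal L\|\le C$. The coordinates of $\sigma$ are independent. Each has the form $\sum_{j=1}^k\omega^j\xi_j$, with the $\xi_j$ i.i.d. from $\mu$ or from $\mathcal N(0,1)$.

The sum $\sum_j\omega^{jl}$ vanishes unless $k$ divides $l$. Expanding the cumulant generating function shows that $\mathbb E\sigma_i^l=0$ for $1\le l<k$. It also shows that $\mathbb E\sigma_i^k$ equals $\kappa$ for a source and $0$ for a Gaussian coordinate.

The source coefficients, or *loadings*, of $y_-$ and $y_0$ are $G_-$ and $G$, and $G-AG_-=[H,0]$. On the same sources, $y_+$ has loadings $AG$. Hence any real linear image $v$ of $(y_-,y_0)$, with loadings $F$, satisfies
$$\mathbb Ev^{\otimes k}=\kappa F^{[k]}\mathbf 1,\qquad \mathbb E\,y_0(v^{\otimes(k-1)})^\top=\kappa G(F^{[k-1]})^\top,\qquad \mathbb E\,(y_+-Ay_0)(v^{\otimes(k-1)})^\top=0. \tag{12}$$

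*Step 2: Tools.* Call a random vector $U$ *regular* if $\|v^\top U\|_{L_q}\le Cq^C$ for all complex unit vectors $v$ and all $q\ge2$.

**Lemma 3.** If $1\le j<k$ and $\|P\|\le C$, then $Py^{\otimes j}$ and its conjugate are regular.

**Lemma 4.** Let $U\in\mathbb C^a$ and $U'\in\mathbb C^b$ be regular, and let $\Lambda$ be a random matrix. These may be dependent, and all dimensions are at most $T^C$. For $N\le T$ independent copies and $2\log(T/\delta)\le q\le C\log(T/\delta)$,
$$\Big\|\frac1N\sum_i\Lambda_i\otimes U_iU_i'^\top-\mathbb E\,\Lambda\otimes UU'^\top\Big\|_{L_q}\le\ell\,\|\Lambda\|_{L_{3q}}\Big(\sqrt{\frac{a+b}N}+\frac{\sqrt{ab}}N\Big).$$

By Markov's inequality, such an $L_q$ bound also holds with probability $1-\delta/100$, after increasing $\ell$.

Call a regular $\iota\in\mathbb C^a$ an *instrument of strength $\gamma$* if $M=\mathbb E\,y_0\iota^\top$ is real, $\mathbb E\,y_+\iota^\top=AM$, and $\sigma_n(M)\ge\gamma$.

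**Lemma 5.** For such an instrument, each of the following holds outside at most four of the failure events above.

(a) If $a=n$ and $N\ge\ell n/\gamma^2$, then $\|\mathrm{IV}(\iota)-A\|\le\ell\gamma^{-1}\sqrt{n/N}$.

(b) If $\gamma\ge c$ and $N\ge\ell n(1+a/N)$, then $\|\mathrm{SS}(\iota)-A\|\le\ell\sqrt{(n/N)(1+a/N)}$.

By (12) and Lemma 3, only the strength of our instruments remains to be checked.

*Step 3: The pilot estimate.* Take $\iota=(y_-,y_0)^{\otimes(k-1)}$ and $P=[-A,I]$. By (12),
$$M(P^{\otimes(k-1)})^\top=\kappa H(H^{[k-1]})^\top.$$
By (2) and $\|P\|\le C$, this gives $\sigma_n(M)\ge c$. Lemma 5(b) with $a=(2n)^{k-1}$ yields
$$\|A'-A\|\le\ell\big(\sqrt{n/N}+n^{k/2}/N\big)\le\alpha.$$
The residual $r$ therefore has loadings $F=G-A'G_-=[H,F_1]$, with $\|F_1\|\le C\alpha$.

*Step 4: Concentration of $\hat S$.* Put $\Omega(v)=v^{\otimes p}(v^{\otimes p})^\top$. With $s$ ranging over batch 3 and $f$ over the columns of $F$, define
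$$\hat\Lambda(v)=\frac1N\sum_s(r_s^\top v)^\nu\,\Omega(r_s),\qquad \Lambda(v)=\mathbb E\hat\Lambda(v)=\kappa\sum_f(f^\top v)^\nu\,\Omega(f).$$
By (2), $\|\Lambda(v)\|\le C\max_f|f^\top v|^\nu$. There are at most $nL$ columns, so $\|\Lambda(r)\|_{L_q}\le\ell$ for $q$ as in Lemma 4.

Since $N\ge n^p$, Lemma 4 gives $\|\hat\Lambda(v)-\Lambda(v)\|_{L_q}\le\ell\|v\|^\nu\sqrt{n^p/N}$ for fixed $v$. Hence, for $r$ independent of batch 3,
$$\|\hat\Lambda(r)\|_{L_{3q}}\le\ell\big(1+n^{\nu/2}\sqrt{n^p/N}\big).$$

Now $\hat S$ is the real part of $\frac1N\sum_t\hat\Lambda(r_t)\otimes\Omega(r_t)$. Conditional on batch 3, this average has mean $\frac1N\sum_s\Omega(r_s)\otimes\Lambda(r_s)$. Apply Lemma 4 conditionally to the first average and integrate over batch 3. Then apply it to the second average. With $S=\mathbb E\hat S$, this gives
$$\|\hat S-S\|\le\ell\big(\sqrt{n^p/N}+n^{p+\nu/2}/N\big)\le\alpha,$$
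since $p+\nu/2=k/2$.

*Step 5: The compressed instrument.* Let $h_i$ be the columns of $H$. Put $Q=H^{[p]}\otimes H^{[p]}$, and let $\Theta$ be the $n^2\times n^2$ diagonal matrix with entries $(h_i^\top h_j)^\nu$. By (12), (2) and $\|F_1\|\le C\alpha$,
$$S=\kappa^2\sum_{f,f'}(f^\top f')^\nu\,\Omega(f)\otimes\Omega(f')=\kappa^2Q\Theta Q^\top+O(\alpha).$$
Since $\|H^\top H\|\le C$, we have $\|Q\Theta Q^\top\|_F\le C\sqrt n$. Every singular value of $\hat S$ discarded by $V$ is therefore at most $C\alpha$. It follows that $\|(I-VV^\top)Q\Theta Q^\top\|\le C\alpha$.

The matrix $Q$ has full column rank and $\sigma_{\min}(Q)\ge c$, so $\|(I-VV^\top)Q\Theta\|\le C\alpha$. Keeping only the columns $(i,i)$, where $\Theta$ is at least $c$, gives
$$\|(I-VV^\top)H^{[2p]}\|\le C\alpha,\qquad\text{and hence}\qquad \sigma_n(V^\top H^{[2p]})\ge c.$$

The final instrument is $Pr^{\otimes(k-1)}$, with $P=I_n^{\otimes(\nu-1)}\otimes V^\top$. By (12), it has $M=\kappa H(PH^{[k-1]})^\top+O(\alpha)$. The matrix $PH^{[k-1]}$ is a column submatrix of $H^{\otimes(\nu-1)}\otimes V^\top H^{[2p]}$. Thus $\sigma_n(M)\ge c$ for small $\alpha$.

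This instrument has dimension at most $2n^\nu/\alpha^2\le N$, because $\nu\le k/2$. Lemma 5(b) proves part (a).

*Step 6: The search estimator.* Now $k\ge4$ is even. The net can be chosen with $e^{Cn}$ tuples. The variables being averaged have the right means by (12), and variance at most $C$.

Use $\lceil C(n+\log(1/\delta))\rceil$ groups in each median of means. By Chebyshev's inequality, each group mean is within $\alpha$ with probability at least $3/4$. Hoeffding's inequality and a union bound then put all medians within $\alpha$.

By density and continuity, a matching pair exists. Its tensor $\mathcal K'$ is within $3\alpha$ of $\mathcal K$ on the net, and so within $6\alpha$ on all tuples of unit vectors.

Put $R=H'^{-1}H$ and $[0,R_1]=H'^{-1}(A-A')G_-$. The following functionals on $\mathbb R^{2n}$ have bounded norm. Their loadings are split into the newest $n$ sources and the rest, and $*$ marks entries we do not need.

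| Functional | Loadings under $(A,H)$ | Loadings under $(A',H')$ |
|---|---|---|
| $v_i^\top=e_i^\top H'^{-1}[-A',I]$ | $(e_i^\top R,\ e_i^\top R_1)$ | $(e_i^\top,\ 0)$ |
| $\tilde v_j^\top=e_j^\top H^{-1}[-A,I]$ | $(e_j^\top,\ 0)$ | $(e_j^\top R^{-1},\ *)$ |
| $\check v_i^\top=e_i^\top H'^{-1}[A-A',0]$ | $(0,\ e_i^\top R_1)$ | $(0,\ *)$ |

Each tensor is evaluated by multiplying the $k$ loading vectors entrywise and summing. Let $\approx$ denote equality within $C\alpha$. Comparing $\mathcal K$ and $\mathcal K'$ at $v_i^{\otimes(k-1)}\otimes\check v_i$, and then at $v_i^{\otimes k}$, gives
$$\sum_j(R_1)_{ij}^k\approx0,\qquad\sum_jR_{ij}^k\approx1. \tag{13}$$
Comparing them at $v_i^{\otimes(k-1)}\otimes\tilde v_j$ and at $v_i\otimes\tilde v_j^{\otimes(k-1)}$ gives
$$R_{ij}^{k-1}\approx(R^{-1})_{ji},\qquad R_{ij}\approx\big((R^{-1})_{ji}\big)^{k-1}. \tag{14}$$

All entries are bounded, so $R_{ij}\approx R_{ij}^{(k-1)^2}$. The real roots of $x-x^{(k-1)^2}$ are $0$ and $\pm1$, and they are simple. Every entry of $R$ is therefore within $C\alpha$ of one of them. Call it *large* if that root is $\pm1$.

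The other entries of a row contribute at most $(C\alpha)^{k-2}\|R\|^2$ to (13). So each row of $R$ has exactly one large entry. Exchanging the two models gives the same conclusion for $R^{-1}$. By (14), $R_{ij}$ is large exactly when $(R^{-1})_{ji}$ is. The large entries of $R$ thus follow a signed permutation matrix $\Pi$.

The absolute row and column sums of $R^{\circ(k-1)}-\Pi$ are at most $C\alpha+(C\alpha)^{k-3}\|R\|^2\le C\alpha$. By (13), the entries of $R_1$ have magnitude at most $(C\alpha)^{1/k}$. The absolute row and column sums of $R_1^{\circ(k-1)}$ are therefore at most $(C\alpha)^{(k-3)/k}\|R_1\|^2\le C\alpha^{1/4}$.

Schur's test turns these into operator norm bounds. By (12), the chosen instrument has
$$M=\kappa G\,[R^{\circ(k-1)},\,R_1^{\circ(k-1)}]^\top=\kappa H\Pi^\top+O(\alpha^{1/4}).$$
Its strength is at least $c$ for small $\alpha$. Lemma 5(a) proves part (b). ∎

### Supporting Details

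*Proof of Lemma 3.* For a unit vector $v$, write
$$v^\top Py^{\otimes j}=\sum X_{i_1\dots i_j}\sigma_{i_1}\cdots\sigma_{i_j},\qquad\|X\|_F\le C.$$
Let $f_I$ collect the terms whose set of indices is exactly $I$. There are at most $j^j$ such terms. Averaging $f_I$ over any $\sigma_i$ with $i\in I$ gives zero, since the exponent of $\sigma_i$ lies between $1$ and $k-1$.

For real variables with $\mathbb E[\zeta\mid\xi]=0$ and $q\ge2$, Rio [18, Proposition 2.1] proves
$$\|\xi+\zeta\|_{L_q}^2\le\|\xi\|_{L_q}^2+(q-1)\|\zeta\|_{L_q}^2.$$
Apply this one coordinate at a time, to the real and imaginary parts separately. Since $\|\sigma_i\|_{L_q}\le C\sqrt q$,
$$\Big\|\sum_If_I\Big\|_{L_q}^2\le2\sum_I(q-1)^{|I|}\|f_I\|_{L_q}^2\le Cq^{2j}\|X\|_F^2.$$
Conjugation preserves regularity. ∎

*Proof of Lemma 4.* We use the matrix Rosenthal inequality [19, Theorem A.1], after symmetrization and self-adjoint dilation. For independent complex $d_1\times d_2$ matrices $X_i$, $q\ge2$ and $\bar q=q+\log(d_1+d_2)$, it gives
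$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L_q}\le C\sqrt{\bar q\,\mathsf v}+C\bar q\,\big\|\max_i\|X_i\|\big\|_{L_q},$$
where $\mathsf v=\max\{\|\sum_i\mathbb EX_iX_i^*\|,\|\sum_i\mathbb EX_i^*X_i\|\}$.

Regularity gives $\|U\|_{L_q}\le Cq^C\sqrt a$ and $\|U'\|_{L_q}\le Cq^C\sqrt b$. For $X=\Lambda\otimes UU'^\top$,
$$XX^*\preceq I\otimes\|\Lambda\|^2\|U'\|^2\,UU^*,$$
and similarly for $X^*X$. Hölder's inequality then gives $\mathsf v\le CN(a+b)\|\Lambda\|_{L_6}^2$. It also bounds the $L_q$ norm of the maximum by $N^{1/q}\ell\sqrt{ab}\,\|\Lambda\|_{L_{3q}}$. Finally, $N^{1/q}\le C$. ∎

*Proof of Lemma 5.* For (a), write
$$\mathrm{IV}(\iota)-A=\hat{\mathbb E}[(y_+-Ay_0)\iota^\top]\;\hat{\mathbb E}[y_0\iota^\top]^{-1}.$$
By Lemma 4 with $\Lambda=1$, the first factor has norm at most $\ell\sqrt{n/N}$. The matrix being inverted is within $\gamma/2$ of $M$, so its inverse has norm at most $2/\gamma$.

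For (b), regularity gives $\|M\|\le C$, and Lemma 4 gives $\|W\|\le\ell\sqrt{1+a/N}$. Apply Lemma 4 also to $y_0$ and the regular $n$-dimensional vector $M\iota$. This yields
$$\|WM^\top-MM^\top\|\le\ell\sqrt{n/N}\le\gamma^2/2.$$
Conditional on the first batch, $W\iota/\|W\|$ is therefore an instrument of strength $\gamma^2/(2\|W\|)$. Rescaling an instrument does not change the estimator, so (a) completes the proof. ∎

## Appendix III. Proof of Proposition 1

For (a), use $\mathrm{IV}(\bar y_-)$, where the bar denotes complex conjugation. For ideal windows, let $\Gamma\succeq HH^\top$ be the covariance of the state underlying the first observation. Then
$$\mathbb E\,y_0\bar y_-^\top=kA\Gamma,\qquad\mathbb E\,y_+\bar y_-^\top=kA^2\Gamma.$$
So $\bar y_-$ is an instrument of strength $k\phi/\psi^2$. Step 1 of Appendix II and Lemma 5(a) give the claim.

For (b), take $B=0$, $H=\Sigma_\eta=I$ and $A_v=\frac14I+\gamma ve_1^\top$, with $\gamma\le1/8$. Let $v$ range over a $\frac12$-separated set of $e^{cn}$ unit vectors. All these systems lie in $\mathcal C(1/8)\subseteq\mathcal C(\phi)$.

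Drive two of them with the same sources. Their states satisfy
$$x_t-x_t'=\sum_{s<t}A_v^{t-1-s}\,\gamma(v-v')\,e_1^\top x_s',$$
so $\mathbb E\|x_t-x_t'\|^2\le C\gamma^2$. Given the sources, the observations are Gaussian with identity covariance. By convexity, the Kullback–Leibler divergence between the two data laws is at most $CT\gamma^2$. Fano's inequality with $\gamma=c\min\{1,\sqrt{n/T}\}$ proves the bound. ∎
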